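# A Short Proof of Hessian Convergence in a Derivative Free Method

Claude

*Autonomous unpublished manuscript*

***Abstract*—The generating set search method of Frimannslund and Steihaug recovers a sparse curvature matrix from second differences along rotating orthogonal directions. We give a short, self-contained proof of their theorem that this matrix converges to the Hessian. The objective is twice continuously differentiable, has a compact initial level set, and its Hessian has the prescribed sparsity pattern. As in the original method, steps give sufficient decrease and expand by a bounded factor, each matrix is assembled in a bounded number of iterations, and the differences are selected by the exchange rule of Gu and Eisenstat. The error is estimated in the basis of search directions, where one integral identity and Cramer's rule suffice. No singular value estimate and no Lipschitz condition is used.**

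***Keywords*-Generating Set Search, Derivative-Free Optimization, Hessian Approximation, Sparsity.**

## I. INTRODUCTION

Many optimization problems

$$\min_{x\in\mathbb{R}^n} f(x)$$

must be solved from function values alone. Generating set search (GSS) methods do this by trying steps along a finite set of directions and shortening the step when none is accepted. For background we refer to [2], [10].

The trial points also carry second-order information. In [5], Frimannslund and Steihaug collect second differences in a curvature matrix $C$ and search along its eigenvectors. In [6], they treat partially separable functions, whose Hessians are sparse, and compute only as many differences as $C$ has unknown entries. Partial separability is also studied in the report [4], and convergence to second-order stationary points in [1]. The main theorem of [6], Theorem 8, says that $C$ converges to the Hessian when $f$ is twice continuously differentiable, bounded below and has compact level sets.

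The proof in [6] writes the equations for $C$ as a square subsystem of a Kronecker product system. It bounds the error through the inverse of this subsystem, assuming for this step that the Hessian is Lipschitz. It then finds the singular values of the full system and transfers them to the subsystem by the theorem of Gu and Eisenstat [9]. The convergence of the step lengths is quoted from [10]. This is the only proof of the sparse case known to us, although we have not had access to the full texts of [1] and [4].

In this paper, we estimate the error in the basis of search directions instead. In that basis, each sampled entry of the error is an average of Hessian differences. The rule that selects the samples says that every other entry is a bounded combination of the sampled ones. These two facts give the error bound directly, so the inverse matrix and both singular value arguments drop out.

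The ingredients are classical. The use of Cramer's rule is the maximum volume principle, see [7], [3] and [11, Lemma 2.3]. The same idea underlies well-poised interpolation sets [2]. The integral identity is a form of the mean value formula used in [5], [6], and the step length argument is the usual one for sufficient decrease [10]. Our contribution is the shorter route to the theorem, with all of these steps proved in the text.

Sections II and III describe the method, Section IV contains the proof, and Section V discusses its scope.

## II. THE SEARCH METHOD AND ITS CURVATURE SAMPLES

We use the framework of [6, Section II], with the stopping tolerance set to zero. Norms are Euclidean for vectors and spectral for matrices.

Fix $M\ge 1$, $0<\theta<1$, and a nondecreasing function $\rho$ with $\rho(t)>0$ for $t>0$. Iteration $k$ starts from a point $x_k$, a step length $\delta_k>0$ and an orthogonal matrix $Q=[q_1\ \cdots\ q_n]$, which may change during the run. A *successful* iteration moves to one of the points $x_k\pm\delta_kq_i$, and

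$$f(x_{k+1})<f(x_k)-\rho(\delta_k),\qquad \delta_{k+1}\le M\delta_k. \tag{1}$$

At an *unsuccessful* iteration,

$$x_{k+1}=x_k,\qquad \delta_{k+1}\le\theta\delta_k. \tag{2}$$

A curvature sample for the pair $p=(i,j)$ is a difference quotient

$$D_p=\frac{f(z+hq_i+h'q_j)-f(z+hq_i)-f(z+h'q_j)+f(z)}{hh'}, \tag{3}$$

where $h,h'\neq0$ and the point $z$ may depend on $p$. Its *rectangle* is the set of points

$$y(s,t)=z+shq_i+th'q_j,\qquad 0\le s,t\le 1.$$

We allow $i=j$, in which case the rectangle is a segment. Taking $h'=-h$ then gives the central second difference used for diagonal entries.

The method keeps $Q$ fixed while it collects the samples for one curvature matrix. It then replaces $Q$ by an orthogonal matrix of eigenvectors and starts a new collection. As in [6, Section II and Lemma 7], a collection takes a uniformly bounded number of iterations. Writing $C_k$ for the most recent matrix at iteration $k$, there is therefore a constant $T$ with the following property for $k\ge T$.

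**(W)** In every sample used for $C_k$, the point $z$ is one of $x_{k-T},\dots,x_k$, and $|h|,|h'|$ are among $\delta_{k-T},\dots,\delta_k$.

## III. SPARSE CURVATURE MATRICES

Let $\mathcal S$ be the space of symmetric $n\times n$ matrices with the prescribed zero entries, and let $r\ge1$ be its dimension. The pattern is that of the objective, so $\nabla^2f(x)\in\mathcal S$ for all $x$. The case with no prescribed zeros is included.

For a given $Q$, the entries of $Q^TXQ$ are linear forms on $\mathcal S$,

$$\ell_p(X)=q_i^TXq_j,\qquad p=(i,j).$$

Write each form as a row vector, using the $r$ free entries of $X$ as coordinates. These are the rows of the matrix called $(Q^T\otimes Q^T)P_c$ in [6]. For a set $I$ of $r$ pairs, let $\operatorname{vol}(I)$ be the absolute value of the determinant of the corresponding rows.

The method selects $I$ by the algorithm of Gu and Eisenstat [9] (see also [8, Section 2.2]). This algorithm exchanges one selected row for another as long as doing so multiplies the volume by more than a fixed factor $\gamma\ge1$. We use only its stopping condition:

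$$\operatorname{vol}(I)>0,\qquad \operatorname{vol}(I')\le\gamma\operatorname{vol}(I)\ \text{ whenever $I'$ differs from $I$ in one pair.} \tag{4}$$

Such a set exists for every $Q$. Indeed, $Q^TXQ=0$ implies $X=0$, so some $r$ of the forms are linearly independent. Starting from these, the exchanges must stop, because the volume increases and there are finitely many sets.

By (4), the selected forms are a basis of the dual of $\mathcal S$. The curvature matrix is the unique $C\in\mathcal S$ with

$$\ell_p(C)=D_p,\qquad p\in I. \tag{5}$$

This is the system (15) of [6].

## IV. CONVERGENCE OF THE CURVATURE MATRICES

We first bound the error in a single curvature matrix.

*Lemma 1:* Let $f$ be twice continuously differentiable, and let $C$ be given by (3)–(5). Suppose $H\in\mathcal S$ satisfies $\|\nabla^2f(y)-H\|\le\varepsilon$ for all $y$ in the $r$ sample rectangles. Then

$$\|C-H\|\le\gamma nr\,\varepsilon.$$

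*Proof.* Put $E=C-H\in\mathcal S$, and let $p=(i,j)\in I$. Integrating $\partial_s\partial_t f(y(s,t))$ over the unit square gives the numerator of (3). Hence, by (5),

$$\ell_p(E)=D_p-q_i^THq_j=\int_0^1\!\!\int_0^1 q_i^T\big(\nabla^2f(y(s,t))-H\big)q_j\,ds\,dt,$$

and so $|\ell_p(E)|\le\varepsilon$.

For a pair $u\notin I$, write $\ell_u=\sum_{p\in I}c_p\ell_p$. By Cramer's rule and (4),

$$|c_p|=\frac{\operatorname{vol}\big((I\setminus\{p\})\cup\{u\}\big)}{\operatorname{vol}(I)}\le\gamma.$$

Thus every entry of $Q^TEQ$ is at most $\gamma r\varepsilon$ in absolute value, and $\|E\|=\|Q^TEQ\|\le n\gamma r\varepsilon$. □

Next, we show that the steps shrink.

*Lemma 2:* If $f$ is bounded below and (1)–(2) hold, then $\delta_k\to0$.

*Proof.* Fix $\tau>0$. The values $f(x_k)$ never increase, and a successful iteration with $\delta_k\ge\tau$ lowers them by at least $\rho(\tau)>0$. There are therefore only finitely many such iterations. After the last of them, (1) and (2) give $\delta_{k+1}\le\max\{M\tau,\theta\delta_k\}$. Hence $\limsup_k\delta_k\le M\tau$, and $\tau$ was arbitrary. □

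Together, the two lemmas give Theorem 8 of [6].

*Theorem 3:* Let $f$ be twice continuously differentiable and bounded below, with compact level set $\mathcal L=\{x\mid f(x)\le f(x_0)\}$. Then the method of Sections II and III satisfies

$$\|C_k-\nabla^2f(x_k)\|\to0.$$

In particular, $C_k\to\nabla^2f(x_*)$ along any subsequence on which $x_k\to x_*$.

*Proof.* Let $\Delta_k=\max\{\delta_{k-T},\dots,\delta_k\}$, which tends to zero by Lemma 2. Iteration $m$ moves the point by at most $\delta_m$, so by (W) all rectangles used for $C_k$ lie within distance $(T+2)\Delta_k$ of $x_k$. Lemma 1 with $H=\nabla^2f(x_k)$ gives

$$\|C_k-\nabla^2f(x_k)\|\le\gamma nr\max_{\|y-x_k\|\le(T+2)\Delta_k}\|\nabla^2f(y)-\nabla^2f(x_k)\|. \tag{6}$$

The iterates lie in $\mathcal L$, and $\nabla^2f$ is uniformly continuous on the compact set of points within distance one of $\mathcal L$. The right-hand side of (6) therefore tends to zero. The last assertion follows from the continuity of $\nabla^2f$. □

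## V. DISCUSSION

The proof is complete at this point. We add three comments on its scope.

First, condition (4) loses no generality compared with [6]. The argument there applies to any selection whose $r\times r$ coefficient matrix $A$ satisfies a uniform bound $\|A^{-1}\|\le K$. The row $a_u$ representing a form $\ell_u$ has length at most $\sqrt2$, since a matrix in $\mathcal S$ whose free entries form a unit vector has Frobenius norm at most $\sqrt2$. The coefficients $c_p$ in Lemma 1 are the entries of $a_uA^{-1}$, so they are at most $\sqrt2K$ in absolute value. By Cramer's rule, (4) then holds with $\gamma=\max\{1,\sqrt2K\}$, and Theorem 3 covers every such selection.

Second, the proof retains the linear error bound of the Lipschitz case. If $\nabla^2f$ has Lipschitz constant $L$, then (6) gives

$$\|C_k-\nabla^2f(x_k)\|\le\gamma nr(T+2)L\Delta_k.$$

Third, Lemma 1 does not depend on how the directions or the sample points are generated. If the collection of samples is paused at times, Theorem 3 holds along the iterations for which (W) is valid. For other variants, such as the implementation in [6] with a separate step length for each direction, the same conclusion follows whenever the iterates stay in $\mathcal L$ and the largest distance from $x_k$ to a point of the rectangles tends to zero.
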